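\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\low}[1]{{\underline{#1}}}
\newcommand{\up}[1]{{\overline{#1}}}
\newcommand{\RRb}{\overline{\mathbb{R}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bphi}{\pmb{\varphi}}
\newcommand{\mmcop}{C^{\mathrm{MM}}}
\newcommand{\rmmcop}{C^{\mathrm{RMM}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title[Shock model copulas with all shocks imprecise]{Exact bounds for multivariate shock model copulas when all shocks are imprecise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\noindent{\small We consider $n$ idiosyncratic shocks and one exogenous shock, all independent and each known only through a $p$-box. Earlier work required the exogenous shock to be precise. We determine, in every dimension, the pointwise infimum and supremum of the resulting Marshall's, maxmin and reflected maxmin (RMM) copulas. (For discontinuous shocks, where the copula is not unique, we use all generators compatible with the shocks.) Both Marshall's bounds and the upper maxmin bound are copulas. The other three bounds are extrema over one or two cut points, whatever the dimension, and need not be copulas. For families given by bounds on the generators, we show that the maxmin family has a least and a greatest member, which answers a question of Dol\v{z}an, Kokol Bukov\v{s}ek, Omladi\v{c} and \v{S}kulj. We also show that their formula for the supremum of the RMM family fails for $n\geqslant3$, and we give the correct one.}

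\section{Introduction}

Shock model copulas with imprecisely known shocks were introduced by Omladi\v{c} and \v{S}kulj \cite{OmSk} for two components. Dol\v{z}an, Kokol Bukov\v{s}ek, Omladi\v{c} and \v{S}kulj \cite{DKOS} carried them over to any number of components. In both papers the shock shared by the components must have a known distribution. Our aim is to drop this assumption and to compute the exact bounds of the sets of copulas that arise.

By Sklar's theorem \cite{Skla}, a joint distribution splits into its marginals and a copula. In a shock model, the lifetime of each component is the maximum or the minimum of an idiosyncratic shock and a common, exogenous one. When all components use the same operation one obtains the copulas of Marshall \cite{Mars}, which go back to Marshall and Olkin \cite{MaOl}; see \cite{DuGiMa} for higher dimensions. Mixing the two operations gives the maxmin copulas of Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu}. Reflecting the coordinates of minimum type then gives the reflected maxmin (RMM) copulas of Ko\v{s}ir and Omladi\v{c} \cite{KoOm}. The multivariate versions of these two families are due to \cite{DuOmOrRu} and \cite{KoKoMoOm}.

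Partial knowledge of a distribution function is commonly expressed by a lower and an upper bound, a $p$-box \cite{FeKrGiMySe}. The corresponding notion for copulas was studied by Montes et al.\ \cite{MoMiPeVi}. Omladi\v{c} and Stopar \cite{OmSt1,OmSt2} and Klement et al.\ \cite{Klem} investigated when a given pair of bounds is coherent, that is, consists of the infimum and the supremum of the copulas between them. Our question is a different one: the model is given, and the bounds have to be found.

To our knowledge, the best results on this question are Theorems 10--12 of \cite{DKOS}. (All our references to that paper are to its arXiv version.) They assume a precise exogenous shock and bound the joint distribution functions in all three models. For the copulas themselves, they identify the extreme Marshall's copulas and express the RMM bounds through finitely many extreme generators. The maxmin case is left open there.

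We improve these theorems in three respects, always for independent shocks. First, we settle the maxmin case: the set of copulas considered in \cite{DKOS} has a least and a greatest element in every dimension (Theorem \ref{thm:band}(i)). Second, the formula for the RMM supremum in \cite[Theorem 12(ii)]{DKOS} turns out to be incorrect for $n\geqslant3$, where it can be too small by an arbitrarily large factor. We replace it by a maximum of finitely many explicit numbers (Theorem \ref{thm:band}(iii)). Third, and this is the main result, we let all $n+1$ shocks range over arbitrary $p$-boxes and determine all six bounds for the copulas, together with the bounds for the joint distributions (Theorems \ref{thm:mm} and \ref{thm:rmm}). Bounds on the individual generators no longer suffice here, because the unknown exogenous distribution ties the generators together. Theorem \ref{thm:T} describes this tie exactly. One consequence is that the lower maxmin bound can fail to be a copula already for $n=2$.

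A model with discontinuous shocks has many copulas. In the third result we admit those whose generators are compatible with the shocks in the sense of Subsection \ref{subsec:compatible}. This is slightly stronger than being associated to them in the sense of \cite{DKOS}. If the $p$-boxes have continuous bounds, the same formulas give the bounds over the continuous models, for which no convention is needed (Proposition \ref{prop:cont}).

Two of our ingredients have known counterparts. The monotonicity behind Theorem \ref{thm:band}(i) is an instance of the comparison principle for conditionally independent factor models; see Ansari and R\"uschendorf \cite{AnRu1,AnRu2}. Distribution functions that cross a $p$-box by a jump or along a plateau occur as extremizers of univariate expectations in Utkin and Destercke \cite{UtDe}.

Section \ref{sec:revisited} recalls the three families. Section \ref{sec:band} treats the sets of copulas defined in \cite{DKOS}. Section \ref{sec:order} develops the tools for an imprecise exogenous shock, and Sections \ref{sec:mm} and \ref{sec:rmm} contain the main theorems.

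\section{Multivariate shock model copulas revisited}\label{sec:revisited}

\subsection{Shock models and $p$-boxes}
Monotonicity is understood in the weak sense. We write $\vee$ and $\wedge$ for maximum and minimum, $a^+=a\vee0$, and $\med(a,c,b)=a\vee(c\wedge b)$ for $a\leqslant b$.

We adopt the finitely additive setting of \cite{OmSk,DKOS}. Thus a \emph{distribution function} is any increasing map $F\colon\RRb\to[0,1]$ with $F(-\infty)=0$ and $F(\infty)=1$. We call it continuous if it is continuous on all of $\RRb$. A \emph{$p$-box} is a pair $\low F\leqslant\up F$ of distribution functions, and its members are the distribution functions between the two.

Let $n\geqslant2$, $1\leqslant p\leqslant n$, $q=n-p$, $T=\{1,\ldots,p\}$ and $S=\{p+1,\ldots,n\}$. A \emph{model} is a tuple $(F_1,\ldots,F_n,F)$ of distribution functions of independent shocks $X_1,\ldots,X_n,Z$. The lifetimes are
\[
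U_i=\max\{X_i,Z\}\quad(i\in T),\qquad U_j=\min\{X_j,Z\}\quad(j\in S).
\]
Marshall's model is the case $q=0$. Whenever reflected objects are discussed, we assume $q\geqslant1$. For $a,t,z\in[0,1]$ put
\[
\kappa_l(a,t;z)=\begin{cases}a\,\one\{z\leqslant t\}&\text{if }l\in T,\\ a+(1-a)\one\{z\leqslant t\}&\text{if }l\in S,\end{cases}
\]
and $\pi_l(a,t)=\int_0^1\kappa_l(a,t;z)\,dz$. So $\pi_l(a,t)$ equals $at$ for $l\in T$ and $a+t-at$ for $l\in S$. The distribution function of $U_l$ is $G_l=\pi_l(F_l,F)$, and the joint distribution function is
\begin{equation}\label{eq:H}
H(\bx)=\int_0^1\prod_{l=1}^n\kappa_l\bigl(F_l(x_l),F(x_l);z\bigr)\,dz.
\end{equation}
Splitting the integral according to the set $\{j\in S\colon z\leqslant F(x_j)\}$ gives the sum displayed in \cite[Section 7]{DKOS}. The probability that $U_i\leqslant x_i$ for all $i\in T$ and $U_j>x_j$ for all $j\in S$ is
\begin{equation}\label{eq:Hsigma}
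H^\sigma(\bx)=\prod_{i\in T}F_i(x_i)\prod_{j\in S}\bigl(1-F_j(x_j)\bigr)\Bigl(F\bigl(\min_{i\in T}x_i\bigr)-F\bigl(\max_{j\in S}x_j\bigr)\Bigr)^+.
\end{equation}

\subsection{Generators and thresholds}
For $u\in(0,1)$ and $a\in[0,1]$ define
\begin{align*}
I_l(u)&=[u,1],&\tau_l(u;a)&=1\wedge\frac ua&&\text{if }l\in T,\\
I_l(u)&=[0,u],&\tau_l(u;a)&=0\vee\frac{u-a}{1-a}&&\text{if }l\in S,
\end{align*}
extended by continuity where a denominator vanishes. The map $\tau_l(u;\cdot)$ is continuous and decreasing, and its range is $I_l(u)$. On $I_l(u)$ it is an involution whose graph is the level curve $\pi_l=u$.

An $l$-th \emph{generator} is an increasing map $\varphi_l\colon[0,1]\to[0,1]$ fixing $0$ and $1$, such that $\varphi_l(u)\in I_l(u)$ for $u\in(0,1)$ and
\[
\varphi_l^\dag(u)=\tau_l(u;\varphi_l(u))
\]
is increasing on $(0,1)$. These are Conditions (F1)--(F3) of \cite{DKOS}, where $\varphi_j$ is denoted by $\chi_j$ for $j\in S$. The RMM generators are $f_i(u)=\varphi_i(u)-u$ for $i\in T$ and $f_j(w)=1-w-\varphi_j(1-w)$ for $j\in S$.

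Infima and suprema of sets of copulas are Lipschitz, so it suffices to compute them on the open cube. We therefore fix $\bu\in(0,1)^n$ and abbreviate $I_l=I_l(u_l)$ and $\tau_l=\tau_l(u_l;\cdot)$. The \emph{threshold vector} of $\bphi=(\varphi_1,\ldots,\varphi_n)$ at $\bu$ is the vector $\bt\in\prod_lI_l$ with $t_l=\varphi_l^\dag(u_l)$. Note that $\varphi_l(u_l)=\tau_l(t_l)$. Put $K_l(t;z)=\kappa_l(\tau_l(t),t;z)$ and
\begin{align}
\Phi(\bt)&=\int_0^1\prod_{l=1}^nK_l(t_l;z)\,dz,\label{eq:Phi}\\
\Psi(\bt)&=\Bigl(\min_{i\in T}t_i-\max_{j\in S}t_j\Bigr)^+\prod_{i\in T}\frac{u_i}{t_i}\prod_{j\in S}\frac{1-u_j}{1-t_j}.\label{eq:Psi}
\end{align}
In this notation the formulas of \cite[Sections 6--8]{DKOS} become
\begin{gather*}
\mmcop_{\bphi}(\bu)=\Phi(\bt),\\
C^\sigma_{\bphi}(\bu):=\rmmcop_{\mathbf f}(u_1,\ldots,u_p,1-u_{p+1},\ldots,1-u_n)=\Psi(\bt).
\end{gather*}
For the second one, note that with $w_j=1-u_j$ we have $w_j+f_j(w_j)=w_j/(1-t_j)$ and
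\[
u_iw_j-f_i(u_i)f_j(w_j)=u_iw_j\,\frac{t_i-t_j}{t_i(1-t_j)}.
\]
If $q=0$, then $\mmcop_{\bphi}$ is Marshall's copula.

These functions are copulas for every vector of generators. Indeed, for fixed $z$ the map $u\mapsto\kappa_l(\varphi_l(u),\varphi_l^\dag(u);z)$, extended by $0$ at $0$ and by $1$ at $1$, is increasing, and its integral over $z$ is $u$. Hence \eqref{eq:Phi} defines a grounded $n$-increasing function with uniform margins. The same argument applies to $\rmmcop_{\mathbf f}$, since \eqref{eq:Psi} is obtained from \eqref{eq:Phi} by replacing $K_j$ with $1-K_j$ for $j\in S$.

\section{Imprecise copulas given by bounds on the generators}\label{sec:band}

Let $\low\bphi\leqslant\up\bphi$ be two vectors of generators. The imprecise maxmin and RMM copulas of \cite{DKOS} consist of the copulas whose generators satisfy $\low\bphi\leqslant\bphi\leqslant\up\bphi$. We will see that bounding them amounts to optimizing $\Phi$ and $\Psi$ over a box.

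For $L\subseteq\{1,\ldots,n\}$ let $\Phi_L$ be the integral \eqref{eq:Phi} with the product restricted to $l\in L$. For $i\in T$ and $j\in S$ let $\Psi_{ij}$ be the expression \eqref{eq:Psi} with its first factor replaced by $(t_i-t_j)^+$. Then $\Phi\leqslant\Phi_L$ and $\Psi=\min_{i,j}\Psi_{ij}$.

\begin{lemma}\label{lem:mono}
On $\prod_lI_l$ the following hold.
\begin{enumerate}[(i)]
\item Each $\Phi_L$ is decreasing in $t_l$ for $l\in T$ and increasing in $t_l$ for $l\in S$.
\item The function $\Psi_{ij}$ is increasing in $t_i$ and in $t_l$ for $l\in S\setminus\{j\}$. It is decreasing in $t_j$ and in $t_l$ for $l\in T\setminus\{i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)}: Fix $l\in L$. The product of the other factors is a nonnegative decreasing step function of $z$. So it is almost everywhere a nonnegative combination of indicators of intervals $[0,y]$. Moreover,
\[
\int_0^yK_l(t_l;z)\,dz=\begin{cases}\min\{u_l,\;y\,\tau_l(t_l)\}&\text{if }l\in T,\\ \min\{y,\;u_l-(1-y)\tau_l(t_l)\}&\text{if }l\in S.\end{cases}
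\]
Since $\tau_l$ is decreasing, each of these integrals has the asserted monotonicity.

\emph{(ii)}: The variables $t_i$ and $t_j$ enter only through
\[
\frac{(t_i-t_j)^+}{t_i(1-t_j)}=\Bigl(1-\frac{1-t_i}{t_i}\cdot\frac{t_j}{1-t_j}\Bigr)^+,
\]
and each remaining variable appears in a single monotone factor.
\end{proof}

Consider a box $B=\prod_l[\alpha_l,\beta_l]\subseteq\prod_lI_l$. For $i\in T$ and $j\in S$, let $\bt^{ij}(B)$ be the vertex with $t_l=\alpha_l$ for $l\in\{i\}\cup(S\setminus\{j\})$ and $t_l=\beta_l$ otherwise. Put
\[
\Lambda(B)=\min_{i\in T,\,j\in S}\Psi\bigl(\bt^{ij}(B)\bigr).
\]
For $0\leqslant r\leqslant s\leqslant1$ put
\[
h_B(r,s)=(s-r)\prod_{i\in T}\frac{u_i}{s\vee\alpha_i}\prod_{j\in S}\frac{1-u_j}{1-(r\wedge\beta_j)},
\]
and let $\bt(r,s)$ have coordinates $s\vee\alpha_i$ for $i\in T$ and $r\wedge\beta_j$ for $j\in S$. Finally, for $r_0,s_0\in[0,1]$ define
\[
W_B(r_0,s_0)=\max\{h_B(r,s)\colon r_0\leqslant r\leqslant s\leqslant s_0\}
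\]
if $r_0<s_0$, and $W_B(r_0,s_0)=0$ otherwise.

\begin{lemma}\label{lem:W}
These functions have the following properties.
\begin{enumerate}[(i)]
\item If $\bt\in B$ and $r=\max_St_j<s=\min_Tt_i$, then $\Psi(\bt)\leqslant h_B(r,s)$.
\item If $\max_S\alpha_j\leqslant r<s\leqslant\min_T\beta_i$, then $\bt(r,s)\in B$ and $\Psi(\bt(r,s))\geqslant h_B(r,s)$.
\item Let $r_0<s_0$, $\mathcal R=\{r_0\}\cup\{\beta_j\colon j\in S\}$ and $\mathcal S=\{s_0\}\cup\{\alpha_i\colon i\in T\}$. The maximum defining $W_B(r_0,s_0)$ is attained at a point $(r,s)$ of one of the following forms:
\begin{align*}
&r\in\mathcal R,\quad s\in\mathcal S;\\
&r\in\mathcal R,\quad s=\tfrac{k}{k-1}\,r\quad\text{for an integer }2\leqslant k\leqslant p;\\
&s\in\mathcal S,\quad 1-r=\tfrac{m}{m-1}(1-s)\quad\text{for an integer }2\leqslant m\leqslant q.
\end{align*}
There are at most $3pq+n-1$ such points.
\end{enumerate}
\end{lemma}

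\begin{proof}
For \emph{(i)} use $t_i\geqslant s\vee\alpha_i$ and $t_j\leqslant r\wedge\beta_j$. In \emph{(ii)}, membership in $B$ is immediate. The products in $\Psi(\bt(r,s))$ and $h_B(r,s)$ agree, and the first factor of $\Psi(\bt(r,s))$ is at least $s-r$.

\emph{(iii)}: The maximum is positive. Among the maximizers choose one with $s-r$ as large as possible.

Suppose $s\notin\mathcal S$. Then $r<s<s_0$, and near $s$ the function $h_B(r,\cdot)$ is a positive multiple of $(s-r)s^{-k}$, where $k=|\{i\in T\colon\alpha_i<s\}|$. For $k\leqslant1$ this is increasing in $s$, contrary to our choice. So $k\geqslant2$, and the vanishing of the derivative gives $s=kr/(k-1)$.

Suppose $r\notin\mathcal R$. Near $r$ the function $h_B(\cdot,s)$ is a positive multiple of $(s-r)(1-r)^{-m}$, where $m=|\{j\in S\colon\beta_j>r\}|$. The same argument gives $m\geqslant2$ and $1-r=m(1-s)/(m-1)$.

The two cases cannot occur together. If they did, then for small $|\varepsilon|$ the point $(r+\varepsilon,s+\varepsilon)$ would be feasible, and
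\[
\log h_B(r+\varepsilon,s+\varepsilon)=\mathrm{const}-k\log(s+\varepsilon)-m\log(1-r-\varepsilon).
\]
This is strictly convex in $\varepsilon$, so it has no local maximum at $0$.

The number of listed points is at most $(p+1)(q+1)+(p-1)(q+1)+(p+1)(q-1)=3pq+n-1$.
\end{proof}

We combine the bounds on the generators into
\begin{equation}\label{eq:mixed}
\begin{split}
\bphi_{\min}&=(\low\varphi_1,\ldots,\low\varphi_p,\up\varphi_{p+1},\ldots,\up\varphi_n),\\
\bphi_{\max}&=(\up\varphi_1,\ldots,\up\varphi_p,\low\varphi_{p+1},\ldots,\low\varphi_n).
\end{split}
\end{equation}

\begin{theorem}[Bounds for an interval of generators]\label{thm:band}
Let $\bphi$ range over all vectors of generators with $\low\bphi\leqslant\bphi\leqslant\up\bphi$. For $\bu\in(0,1)^n$ let $B$ be the box with $\alpha_l=\up\varphi_l^\dag(u_l)$ and $\beta_l=\low\varphi_l^\dag(u_l)$. Then:
\begin{enumerate}[(i)]
\item $\mmcop_{\bphi_{\min}}\leqslant\mmcop_{\bphi}\leqslant\mmcop_{\bphi_{\max}}$.
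\item If $q\geqslant1$, then $\min_{\bphi}C^\sigma_{\bphi}(\bu)=\Lambda(B)$.
\item If $q\geqslant1$, then $\max_{\bphi}C^\sigma_{\bphi}(\bu)=W_B\bigl(\max_S\alpha_j,\min_T\beta_i\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Monotonicity of $\varphi_l^\dag$ means that $\varphi_l(u)/u$ decreases if $l\in T$, and that $(1-\varphi_l(u))/(1-u)$ increases if $l\in S$. So convex combinations of $\low\varphi_l$ and $\up\varphi_l$ are generators, and the threshold vectors at $\bu$ fill exactly $B$. Now \emph{(i)} follows from Lemma \ref{lem:mono}(i), and \emph{(iii)} from Lemma \ref{lem:W}(i) and (ii). For \emph{(ii)}, Lemma \ref{lem:mono}(ii) gives
\[
\min_B\Psi=\min_{i,j}\Psi_{ij}\bigl(\bt^{ij}(B)\bigr)\geqslant\Lambda(B)\geqslant\min_B\Psi.\qedhere
\]
\end{proof}

\textbf{Remark.} Point (i) was known for $n=2$ \cite[Theorem 4]{OmSk} and for $q=0$ \cite[Theorem 10(ii)]{DKOS}. In general it answers the question raised in the final remark and the conclusion of \cite{DKOS}. Point (ii) is the first half of \cite[Theorem 12(ii)]{DKOS}, reproved here for later use. The second half of that statement asserts that the supremum is attained with every $f_l\in\{\low f_l,\up f_l\}$. The next example disproves this.

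\vskip.3cm

\textbf{Example 1.} Let $p=2$ and $q=1$. Let $Z$ be uniform on $[0,1]$ and $X_3$ uniform on $[1,2]$. For $i=1,2$ let $\low F_i$ and $\up F_i$ be the uniform distribution functions on $[1,2]$ and $[-1,0]$, respectively. The relation $\varphi_l(G_l)=F_l$ determines the extreme generators. On $(0,1)$ they are $\low\varphi_i(u)=u$, $\up\varphi_i(u)=1$ and $\low\varphi_3=\up\varphi_3=0$. Hence
\[
\rmmcop_{\mathbf f}(u_1,u_2,1-r)=\frac{u_1u_2}{t_1t_2}\bigl((t_1\wedge t_2)-r\bigr)^+,\qquad t_i\in[u_i,1].
\]
By Theorem \ref{thm:band}, the infimum is $(u_1u_2-r(u_1\vee u_2))^+$. For $r\leqslant\frac12$ the supremum is
\[
u_1u_2\,\frac{s-r}{s^2},\qquad\text{where }s=\max\{u_1,u_2,2r\}.
\]
We draw three conclusions.

(a) At $(r,r,1-r)$ with $0<r<\frac12$ the supremum is $r/4$, whereas the extreme generators give at most $r^2(1-r)$. The ratio exceeds $1$ and is unbounded as $r\to0$. For $r=\frac14$ the two values are $\frac4{64}$ and $\frac3{64}$, and the larger is attained by $f_1(u)=f_2(u)=u\wedge(1-u)$.

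(b) At $(\frac14,\frac14,1-r)$ with $\frac18\leqslant r\leqslant\frac12$, the supremum is attained only if $\varphi_1^\dag(\frac14)=\varphi_2^\dag(\frac14)=2r$. So it is not the maximum of any finite subfamily.

(c) Neither bound is a copula. The infimum assigns volume $-\frac14$ to $[\frac12,1]^3$. On $[0,\frac12]\times[\frac12,1]\times[\frac34,1]$ the supremum equals $u_1-ru_1/u_2$, and it assigns volume $-\frac18$ to this box.

All three conclusions carry over to any $p,q\geqslant1$ with $n\geqslant3$. One may add components and set the new arguments of $\rmmcop_{\mathbf f}$ equal to $1$. One may also change the sign of all shocks, which interchanges $T$ and $S$ and replaces $(u_l,t_l)$ by $(1-u_l,1-t_l)$, leaving \eqref{eq:Psi} unchanged.

\section{Order relations generated by an imprecise exogenous shock}\label{sec:order}

\subsection{Compatible generators}\label{subsec:compatible}
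From now on arbitrary $p$-boxes $(\low F_l,\up F_l)$, $l=1,\ldots,n$, and $(\low F_Z,\up F_Z)$ are given. We denote the set of members of the last one by $\mathcal F_Z$. A model is \emph{admissible} if each of its $n+1$ entries belongs to the corresponding $p$-box.

A generator $\varphi_l$ is \emph{compatible} with $(F_l,F)$ if
\begin{equation}\label{eq:compatible}
\bigl(F_l(x)-\varphi_l(u)\bigr)\bigl(F(x)-\varphi_l^\dag(u)\bigr)\geqslant0\qquad\text{for all }x\in\RRb,\ u\in(0,1).
\end{equation}
This says that the points $(F_l(x),F(x))$ and $(\varphi_l(u),\varphi_l^\dag(u))$ are comparable in the product order. Two comparable points on the same level curve $\pi_l=u\in(0,1)$ coincide. So wherever $0<G_l(x)<1$, Condition \eqref{eq:compatible} is the usual defining relation $\varphi_l(G_l(x))=F_l(x)$. In particular, compatible generators satisfy
\[
H(\bx)=\mmcop_{\bphi}(G_1(x_1),\ldots,G_n(x_n)),
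\]
and likewise for $H^\sigma$ and $C^\sigma_{\bphi}$. Unlike the definition of associated generators in \cite{DKOS}, Condition \eqref{eq:compatible} also takes into account the points with $G_l(x)=0$ for $l\in T$ and $G_l(x)=1$ for $l\in S$. For a continuous model the two notions agree, and the generators and the copula are unique.

We call $\bphi$ \emph{admissible} if its entries are compatible with one admissible model. The pointwise infimum and supremum of $\mmcop_{\bphi}$ over all admissible $\bphi$ are denoted by $\low C$ and $\up C$, and those of $C^\sigma_{\bphi}$ by $\low C^\sigma$ and $\up C^\sigma$. At $\bu$ they are the infima and suprema of $\Phi$ and $\Psi$ on the set $\mathcal T$ of threshold vectors of admissible $\bphi$. Our first task is to find $\mathcal T$.

Introduce the decreasing functions $\low\tau_l=\tau_l\circ\up F_l$ and $\up\tau_l=\tau_l\circ\low F_l$ on $\RRb$, so that $\low\tau_l\leqslant\up\tau_l$. For $F\in\mathcal F_Z$ put
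\[
\alpha_l(F)=\sup_{x\in\RRb}\bigl(F(x)\wedge\low\tau_l(x)\bigr),\qquad\beta_l(F)=\inf_{x\in\RRb}\bigl(F(x)\vee\up\tau_l(x)\bigr).
\]
Both are increasing in $F$. We have $\alpha_l(F)\leqslant\beta_l(F)$, because $F(x)\leqslant F(x')$ for $x\leqslant x'$ and $\low\tau_l(x)\leqslant\up\tau_l(x')$ for $x\geqslant x'$. Taking $x=\pm\infty$ shows that both numbers lie in $I_l$. Let $B(F)=\prod_l[\alpha_l(F),\beta_l(F)]$. Thus $\bt\in B(F)$ means that
\begin{equation}\label{eq:between}
F(x)\wedge\low\tau_l(x)\leqslant t_l\leqslant F(x)\vee\up\tau_l(x)\qquad\text{for all }l\text{ and }x.
\end{equation}

\begin{proposition}\label{prop:box}
Fix $F\in\mathcal F_Z$. The threshold vectors of the generators compatible with admissible models $(F_1,\ldots,F_n,F)$ form exactly the box $B(F)$. A given $\bt\in B(F)$ is obtained with $F_l=\med(\low F_l,\tau_l(t_l),\up F_l)$.
\end{proposition}

\begin{proof}
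The coordinates can be treated separately. Let $t_l\in I_l$ and $a=\tau_l(t_l)$. The formulas for $\tau_l$ show that, for $b\in[0,1]$,
\begin{equation}\label{eq:galois}
\begin{split}
b\leqslant a&\iff t_l\leqslant\tau_l(b)\qquad\text{if }t_l>0,\\
b\geqslant a&\iff t_l\geqslant\tau_l(b)\qquad\text{if }t_l<1.
\end{split}
\end{equation}
Suppose that $t_l$ comes from a compatible generator. If $F(x)<t_l$, then $\low F_l(x)\leqslant F_l(x)\leqslant a$ by \eqref{eq:compatible}, so $t_l\leqslant\up\tau_l(x)$. If $F(x)>t_l$, then $\up F_l(x)\geqslant a$, so $t_l\geqslant\low\tau_l(x)$. This proves \eqref{eq:between}.

Conversely, assume \eqref{eq:between} and define $F_l$ as in the statement. By \eqref{eq:galois}, $F(x)<t_l$ implies $\low F_l(x)\leqslant a$ and hence $F_l(x)\leqslant a$. Similarly, $F(x)>t_l$ implies $F_l(x)\geqslant a$. So the points $(F_l(x),F(x))$, together with $(a,t_l)$, form a chain containing $(0,0)$ and $(1,1)$. Take its closure and bridge the gaps by line segments. This yields a continuous path which is increasing in both coordinates. It meets each level curve $\pi_l=u\in(0,1)$ exactly once. Denoting the meeting point by $(\varphi_l(u),\varphi_l^\dag(u))$ defines a compatible generator with $\varphi_l^\dag(u_l)=t_l$.
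\end{proof}

Let $\low\varphi_l^F$ be the pointwise infimum of the generators compatible with $(\low F_l,F)$. Let $\up\varphi_l^F$ be the pointwise supremum of those compatible with $(\up F_l,F)$. Proposition \ref{prop:box}, applied with $X_l$ precise, shows that at every point these extrema are attained, with thresholds $\beta_l(F)$ and $\alpha_l(F)$, respectively. Infima and suprema of increasing functions are increasing. Therefore $\low\varphi_l^F$ and $\up\varphi_l^F$ are themselves generators, compatible with $(\low F_l,F)$ and $(\up F_l,F)$, respectively.

\subsection{The set of all threshold vectors}
For the rest of the paper put
\[
\low\varphi_l=\low\varphi_l^{\up F_Z},\qquad\up\varphi_l=\up\varphi_l^{\low F_Z},\qquad\alpha_l=\alpha_l(\low F_Z),\qquad\beta_l=\beta_l(\up F_Z),
\]
and $B=\prod_l[\alpha_l,\beta_l]$. Then $\mathcal T=\bigcup_{F\in\mathcal F_Z}B(F)\subseteq B$, and $\low\bphi$ and $\up\bphi$ are the least and the greatest admissible vectors of generators. The notation agrees with that of Theorem \ref{thm:band}, but $\mathcal T$ may now be smaller than $B$. Call a triple $(k,l,x)$ a \emph{conflict} for $\bt$ if
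\[
t_k<t_l,\qquad t_k<\low\tau_k(x),\qquad\up\tau_l(x)<t_l.
\]

\begin{theorem}[Properties of the threshold set]\label{thm:T}
Let $\bt\in B$.
\begin{enumerate}[(i)]
\item If $t_k\geqslant\alpha_k(F)$ and $t_l\leqslant\beta_l(F)$ for some $F\in\mathcal F_Z$, then no triple $(k,l,x)$ is a conflict. In particular, a conflict requires $t_l>\alpha_l$ and $t_k<\beta_k$.
\item $\bt\in\mathcal T$ if and only if $\bt$ has no conflict. Hence $\mathcal T$ is compact.
\item For every $c\in[0,1]$, the vector $\bt^c$ with coordinates $\med(\alpha_l,c,\beta_l)$ belongs to $\mathcal T$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)}: At a conflict, the inequalities $t_l\leqslant F(x)\vee\up\tau_l(x)$ and $t_k\geqslant F(x)\wedge\low\tau_k(x)$ would give $t_l\leqslant F(x)\leqslant t_k$, which is impossible. The hypothesis holds with $F=\low F_Z$ if $t_l=\alpha_l$, and with $F=\up F_Z$ if $t_k=\beta_k$.

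\emph{(ii)}: Necessity follows from \emph{(i)}. Suppose there is no conflict, and define the increasing function
\[
F(x)=\low F_Z(x)\vee\max_l\bigl(t_l\one\{\up\tau_l(x)<t_l\}\bigr).
\]
If $\up\tau_l(x)<t_l$, then $t_l\leqslant\beta_l$ forces $t_l\leqslant\up F_Z(x)$. So $F\in\mathcal F_Z$. The right inequality in \eqref{eq:between} holds by construction. For the left one, suppose $\low\tau_k(x)>t_k$. Then $\low F_Z(x)\leqslant t_k$, since $t_k\geqslant\alpha_k$. Also $t_l\leqslant t_k$ whenever $\up\tau_l(x)<t_l$, since there is no conflict. Thus $F(x)\leqslant t_k$, and $\bt\in B(F)$. Compactness follows because each conflict is an open condition on $\bt$.

\emph{(iii)}: If $t_l^c>\alpha_l$ and $t_k^c<\beta_k$, then $t_l^c\leqslant c\leqslant t_k^c$. So $\bt^c$ has no conflict.
\end{proof}

In particular, all four bounds are attained at $\bu$. The extremal models found below usually have jumps, so we check that the bounds do not depend on this freedom.

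\begin{proposition}\label{prop:cont}
Suppose that the bounds of all $n+1$ $p$-boxes are continuous. Then $\low C,\up C,\low C^\sigma$ and $\up C^\sigma$ do not change if the infima and suprema are taken over continuous admissible models only.
\end{proposition}

\begin{proof}
Since $\Phi$ and $\Psi$ are continuous, it suffices to approximate each $\bt\in B(F)$, $F\in\mathcal F_Z$, by threshold vectors of continuous admissible models. The functions $F_l$ in Proposition \ref{prop:box} are continuous. So are the members of $\mathcal F_Z$ given for real $x$ by
\[
F^{(m)}(x)=\med\Bigl(\low F_Z(x),\;m\int_x^{x+1/m}F(y)\,dy,\;\up F_Z(x)\Bigr).
\]
They converge to $F$ at its continuity points. Let $\bt'$ be a limit point of the threshold vectors of the models $(F_1,\ldots,F_n,F^{(m)})$. Apply \eqref{eq:between} with $X_l$ precise. It shows that, at every continuity point $x$ of $F$, both $t_l$ and $t_l'$ lie in the closed interval with endpoints $F(x)$ and $\tau_l(F_l(x))$.

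The function $\tau_l\circ F_l$ is continuous with range $I_l$. If $t_l\neq t_l'$, it takes values strictly between these two numbers on a nonempty open set. That set contains a continuity point of $F$, which contradicts the previous paragraph. Hence $\bt'=\bt$.
\end{proof}

\section{Marshall's and maxmin copulas with all shocks imprecise}\label{sec:mm}

A \emph{cut} is a set $D$ of the form $[-\infty,y)$ or $[-\infty,y]$ with $y\in\RRb$. Let $F^D\in\mathcal F_Z$ be equal to $\low F_Z$ on $D$ and to $\up F_Z$ outside $D$.

\begin{lemma}\label{lem:cut}
Let $F\in\mathcal F_Z$, $\bt\in B(F)$, $s\in(0,1]$ and $D=\{x\colon F(x)<s\}$. Then $t_l\leqslant\beta_l(F^D)$ if $t_l\geqslant s$, and $t_l\geqslant\alpha_l(F^D)$ if $t_l<s$.
\end{lemma}

\begin{proof}
Let $t_l\geqslant s$. On $D$ we have $F<t_l$, so $t_l\leqslant\up\tau_l$ by \eqref{eq:between}. Outside $D$ we have $F^D\geqslant F$. So $t_l\leqslant F^D\vee\up\tau_l$ everywhere.

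Let $t_l<s$. Outside $D$ we have $F>t_l$, so $t_l\geqslant\low\tau_l$. On $D$ we have $F^D\leqslant F$. So $t_l\geqslant F^D\wedge\low\tau_l$ everywhere.
\end{proof}

To each cut we attach the admissible vector of generators
\[
\bphi^D=\bigl(\low\varphi_1^{F^D},\ldots,\low\varphi_p^{F^D},\up\varphi_{p+1}^{F^D},\ldots,\up\varphi_n^{F^D}\bigr).
\]
Its thresholds are $\beta_i(F^D)$ for $i\in T$ and $\alpha_j(F^D)$ for $j\in S$. We keep the notation \eqref{eq:mixed}, and write $\low H,\up H,\low H^\sigma,\up H^\sigma$ for the pointwise infima and suprema of $H$ and $H^\sigma$ over admissible models.

\begin{theorem}[Bounds for Marshall's and maxmin copulas]\label{thm:mm}
For independent shocks with arbitrary $p$-boxes, the bounds over admissible models and generators are as follows.
\begin{enumerate}[(i)]
\item $\low H$ and $\up H$ are the joint distribution functions of the models $(\low F_1,\ldots,\low F_n,\low F_Z)$ and $(\up F_1,\ldots,\up F_n,\up F_Z)$.
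\item In Marshall's case $q=0$, we have $\low C=\mmcop_{\low\bphi}$ and $\up C=\mmcop_{\up\bphi}$. These are copulas of the models $(\low F_1,\ldots,\low F_n,\up F_Z)$ and $(\up F_1,\ldots,\up F_n,\low F_Z)$.
\item For all $p$ and $q$, the upper bound is the copula $\up C=\mmcop_{\bphi_{\max}}$.
\item For all $p$ and $q$ and all $\bu\in(0,1)^n$,
\[
\low C(\bu)=\min_{D}\mmcop_{\bphi^D}(\bu),
\]
where $D$ runs over the cuts.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)}: Each $\kappa_l(a,t;z)$ in \eqref{eq:H} is nonnegative and increasing in $a$ and $t$.

\emph{(ii)}: This follows from Theorem \ref{thm:band}(i), since $\low\bphi$ and $\up\bphi$ are compatible with the two models named.

\emph{(iii)}: Theorem \ref{thm:band}(i) gives $\up C\leqslant\mmcop_{\bphi_{\max}}$. For the reverse inequality at $\bu$, take $c=\min_T\alpha_i$ and consider $\bt^c\in\mathcal T$. For $i\in T$ we have $t_i^c=\alpha_i$, so the product of the factors with $i\in T$ in \eqref{eq:Phi} vanishes for $z>c$. For $j\in S$, either $t_j^c=\beta_j$, or both $t_j^c$ and $\beta_j$ are at least $c$. In the latter case $K_j(t_j^c;z)=K_j(\beta_j;z)=1$ for $z\leqslant c$. Therefore
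\[
\Phi(\bt^c)=\Phi(\alpha_1,\ldots,\alpha_p,\beta_{p+1},\ldots,\beta_n)=\mmcop_{\bphi_{\max}}(\bu).
\]

\emph{(iv)}: Every $\bphi^D$ is admissible, so $\low C\leqslant\mmcop_{\bphi^D}$. Let $\bt$ minimize $\Phi$ on $\mathcal T$, and choose $F$ with $\bt\in B(F)$. Put $s=\min_Tt_i$, $D=\{F<s\}$ and $L=T\cup\{j\in S\colon t_j<s\}$. The integrand in \eqref{eq:Phi} vanishes for $z>s$, and the factors with index outside $L$ equal $1$ for $z\leqslant s$. So $\Phi(\bt)=\Phi_L(\bt)$.

Let $\bt'$ be the threshold vector of $\bphi^D$. By Lemma \ref{lem:cut}, $t_i'\geqslant t_i$ for $i\in T$ and $t_j'\leqslant t_j$ for $j\in L\cap S$. Lemma \ref{lem:mono}(i) now yields
\[
\low C(\bu)=\Phi_L(\bt)\geqslant\Phi_L(\bt')\geqslant\Phi(\bt')=\mmcop_{\bphi^D}(\bu).\qedhere
\]
\end{proof}

\textbf{Remark.} If $Z$ is precise, then $\bphi^D=\bphi_{\min}$ for every $D$, so both bounds are copulas. If $Z$ is imprecise, (i) and (ii) use opposite ends of its $p$-box. Thus even in Marshall's case the extreme distributions and the extreme copulas are produced by different models.

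\vskip.3cm

\textbf{Example 2.} Let $p=q=1$, and let $X_1$ and $X_2$ be precise and uniform on $[0,1]$. About $Z$ suppose only that it lies in $[\frac13,\frac23]$, so that $\low F_Z=\one_{[2/3,\infty]}$ and $\up F_Z=\one_{[1/3,\infty]}$. Each $F^D$ jumps from $0$ to $1$ at a point $y\in[\frac13,\frac23]$, and every such $y$ occurs. On $(0,1)$ the compatible generators are $\varphi_1(u)=u\vee y$ and $\varphi_2(v)=v\wedge y$. For $u\leqslant\frac13$ and $v\geqslant\frac23$ their copula equals $\min\{u,y(u+v-y)\}$. This is concave in $y$, so on that region
\[
\low C(u,v)=\min\Bigl\{u,\ \frac{u+v}3-\frac19,\ \frac{2(u+v)}3-\frac49\Bigr\}.
\]
The volume of $[\frac14,\frac13]\times[\frac23,\frac34]$ is $\frac14+\frac16-\frac29-\frac29=-\frac1{36}$. Hence $\low C$ is not a copula. Moreover, $\low C(\frac14,\frac34)=\frac8{36}$, while $\mmcop_{\bphi_{\min}}(\frac14,\frac34)=\frac7{36}$. So the extreme generators, which always give the exact upper bound, need not give the exact lower one.

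\section{RMM copulas with all shocks imprecise}\label{sec:rmm}

Let $q\geqslant1$. The upper bound will again be governed by a single cut, through the numbers
\[
r_D=\max_{j\in S}\alpha_j(F^D),\qquad s_D=\min_{i\in T}\beta_i(F^D).
\]
For the lower bound we use two cuts $D\subseteq D'$ and a level $c\in[0,1]$. They define the following member of $\mathcal F_Z$:
\[
F_c^{D,D'}=\begin{cases}\low F_Z&\text{on }D,\\ \med(\low F_Z,c,\up F_Z)&\text{on }D'\setminus D,\\ \up F_Z&\text{outside }D'.\end{cases}
\]
Recall that $\Lambda$ is a minimum of $pq$ explicit numbers, and that Lemma \ref{lem:W}(iii) evaluates $W_B$ from at most $3pq+n-1$ explicit numbers.

\begin{theorem}[Bounds for RMM copulas]\label{thm:rmm}
Let $p,q\geqslant1$ and $\bu\in(0,1)^n$. For independent shocks with arbitrary $p$-boxes, the bounds over admissible models and generators are as follows.
\begin{enumerate}[(i)]
\item With $a=\min_Tx_i$ and $b=\max_Sx_j$,
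\begin{align*}
\low H^\sigma(\bx)&=\bigl(\low F_Z(a)-\up F_Z(b)\bigr)^+\prod_{i\in T}\low F_i(x_i)\prod_{j\in S}\bigl(1-\up F_j(x_j)\bigr),\\
\up H^\sigma(\bx)&=\one\{b<a\}\bigl(\up F_Z(a)-\low F_Z(b)\bigr)\prod_{i\in T}\up F_i(x_i)\prod_{j\in S}\bigl(1-\low F_j(x_j)\bigr).
\end{align*}
\item $\up C^\sigma(\bu)=\max_DW_B(r_D,s_D)$, where $D$ runs over the cuts.
\item $\low C^\sigma(\bu)=0$ if and only if $\min_T\alpha_i\leqslant\max_S\beta_j$.
\item Otherwise, fix any $c$ with $\max_S\beta_j<c<\min_T\alpha_i$. Then
\[
\low C^\sigma(\bu)=\min_{D\subseteq D'}\Lambda\bigl(B(F_c^{D,D'})\bigr),
\]
where $D$ and $D'$ run over the cuts.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)}: Estimating each factor of \eqref{eq:Hsigma} shows that the two expressions are bounds. The factors involving the $F_l$ can be optimized separately. The lower bound is then attained with $F=\med(\low F_Z,\up F_Z(b),\up F_Z)$, and the upper one with $F=F^{[-\infty,b]}$.

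\emph{(ii)}: Let $D$ be a cut and $r_D\leqslant r<s\leqslant s_D$. We have $r_D\geqslant\max_S\alpha_j$ and $s_D\leqslant\min_T\beta_i$. So by Lemma \ref{lem:W}(ii), the vector $\bt=\bt(r,s)$ lies in $B$ and $\Psi(\bt)\geqslant h_B(r,s)$.

Suppose that $(k,l,x)$ is a conflict for $\bt$. By Theorem \ref{thm:T}(i), $t_l>\alpha_l$ and $t_k<\beta_k$. Hence $t_l=s$ if $l\in T$, while $t_l\leqslant r$ if $l\in S$. Likewise $t_k=r$ if $k\in S$, while $t_k\geqslant s$ if $k\in T$. Since $t_k<t_l$, we must have $l\in T$ and $k\in S$. But then $t_l=s\leqslant\beta_l(F^D)$ and $t_k=r\geqslant\alpha_k(F^D)$, contrary to Theorem \ref{thm:T}(i). So $\bt\in\mathcal T$. This proves $\up C^\sigma(\bu)\geqslant W_B(r_D,s_D)$ for every cut.

Conversely, let $\bt$ maximize $\Psi$ on $\mathcal T$, and choose $F$ with $\bt\in B(F)$. We may assume $\Psi(\bt)>0$, so that $r=\max_St_j<s=\min_Tt_i$. For $D=\{F<s\}$, Lemma \ref{lem:cut} gives $r_D\leqslant r$ and $s\leqslant s_D$. By Lemma \ref{lem:W}(i), $\Psi(\bt)\leqslant h_B(r,s)\leqslant W_B(r_D,s_D)$.

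\emph{(iii)}: Suppose $\alpha_i\leqslant\beta_j$ for some $i\in T$ and $j\in S$, and take $c\in[\alpha_i,\beta_j]$. Then $t_i^c\leqslant c\leqslant t_j^c$, so $\Psi$ vanishes at $\bt^c\in\mathcal T$. If there is no such pair, $\Psi$ is positive on the compact box $B$.

\emph{(iv)}: Each $\Lambda(B(F_c^{D,D'}))$ is a value of $\Psi$ on $\mathcal T$, so it is at least $\low C^\sigma(\bu)$. Let $\bt$ minimize $\Psi$ on $\mathcal T$, and choose $F$ with $\bt\in B(F)$. Put $r=\max_St_j$ and $s=\min_Tt_i$, so that $r<c<s$. Define
\[
D=\{F<r\}\cup\bigcup_{l\in S}\{\low\tau_l>r\},\qquad E=\{F>s\}\cup\bigcup_{l\in T}\{\up\tau_l<s\}.
\]
By \eqref{eq:between}, $F\leqslant r$ on $D$ and $F\geqslant s$ on $E$. So $D$ and $D'=\RRb\setminus E$ are cuts with $D\subseteq D'$. Let $F'=F_c^{D,D'}$. We claim that:
\begin{enumerate}[(a)]
\item $t_l\leqslant\beta_l(F')$ for all $l\in T$, and $t_l\geqslant\alpha_l(F')$ for all $l\in S$;
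\item there is an $i\in T$ with $t_i=s\geqslant\alpha_i(F')$;
\item there is a $j\in S$ with $t_j=r\leqslant\beta_j(F')$.
\end{enumerate}

To prove (a), let $l\in T$. On $E$ we have $F'\geqslant F$. Outside $E$ we have $F\leqslant s\leqslant\up\tau_l$, so \eqref{eq:between} gives $t_l\leqslant\up\tau_l$. Hence $t_l\leqslant F'\vee\up\tau_l$ everywhere. Now let $l\in S$. On $D$ we have $F'\leqslant F$. Outside $D$ we have $\low\tau_l\leqslant r\leqslant F$, so $t_l\geqslant\low\tau_l$. Hence $t_l\geqslant F'\wedge\low\tau_l$ everywhere.

To prove (b), note that outside $E$ we have $F'\leqslant\low F_Z\vee c\leqslant s$. So it suffices to find $i\in T$ with $t_i=s$ and $\low\tau_i\leqslant s$ on $E$. The finitely many sets whose union is $E$ are upper sets of $\RRb$. They are therefore nested, and $E$ equals one of them. If $E=\{F>s\}$, then any $i\in T$ with $t_i=s$ will do, by \eqref{eq:between}. Otherwise $E=\{\up\tau_i<s\}$ for some $i\in T$, and $E$ contains a point $x$ with $F(x)\leqslant s$. Then $t_i\leqslant F(x)\vee\up\tau_i(x)\leqslant s$, so $t_i=s$. Also $\low\tau_i\leqslant\up\tau_i<s$ on $E$.

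To prove (c), note that outside $D$ we have $F'\geqslant\up F_Z\wedge c\geqslant r$. So we need $j\in S$ with $t_j=r$ and $\up\tau_j\geqslant r$ on $D$. If $D=\{F<r\}$, any $j\in S$ with $t_j=r$ will do. Otherwise $D=\{\low\tau_j>r\}$ for some $j\in S$, and $D$ contains a point with $F(x)\geqslant r$. Then $t_j=r$ by \eqref{eq:between}, and $\up\tau_j>r$ on $D$.

Take these $i$ and $j$, and put $\bt'=\bt^{ij}(B(F'))$. By (a)--(c) and Lemma \ref{lem:mono}(ii),
\[
\low C^\sigma(\bu)=\Psi(\bt)=\Psi_{ij}(\bt)\geqslant\Psi_{ij}(\bt')\geqslant\Psi(\bt')\geqslant\Lambda(B(F')).\qedhere
\]
\end{proof}

We can now list the bounds that are always copulas. The RMM bounds are understood here in the coordinates of $\rmmcop_{\mathbf f}$.

\begin{corollary}\label{cor:copulas}
Both Marshall's bounds and the upper maxmin bound are copulas for all $p$-boxes, and so is the lower RMM bound when $n=2$. In each remaining case, and for every $p,q\geqslant1$ to which that case applies, there are $p$-boxes for which the bound is not a copula.
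\end{corollary}

\begin{proof}
The first three assertions are Theorem \ref{thm:mm}(ii) and (iii). The lower maxmin bound fails to be a copula in Example 2. It therefore fails for all $p,q\geqslant1$, as one sees by adding components and passing to a bivariate margin. For $n=2$ we have $\rmmcop_{\mathbf f}(u,w)=u-\mmcop_{\bphi}(u,1-w)$. This reflection is an order reversing involution that preserves copulas, which settles both RMM bounds. For $n\geqslant3$ use Example 1(c). There $Z$ is precise, so $\mathcal T=B$ by Proposition \ref{prop:box}.
\end{proof}

\section{Conclusion}

For independent shocks, the exogenous shock does not have to be precise for exact bounds to be available. Its imprecision acts on the copula only through the pairwise conditions of Theorem \ref{thm:T}. As a result, an optimization over $n+1$ distribution functions reduces to one over at most two cuts. With respect to the pointwise order, the maxmin family behaves better than the RMM family. Its upper bound is always a copula, and so is its lower bound when $Z$ is precise. For $n\geqslant3$ neither RMM bound need be a copula, even with $Z$ precise.

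We do not settle the following questions.
\begin{enumerate}
\item For which $p$-boxes is the lower maxmin bound a copula?
\item What are the exact bounds for the mass of an arbitrary box in $[0,1]^n$?
\item What are the bounds when the idiosyncratic shocks are dependent, as in \cite{DuOmOrRu,KoKoMoOm}, or when there are several exogenous shocks?
\end{enumerate}

\end{document}
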